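\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{restated}{Theorem 1}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Test Set Sizing for Arbitrary Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dubbs's \emph{integrity metric} scores a training/test split by the mean squared distance between the test error and the noise level of the data. Its minimizer is known for Gaussian linear and ridge regression, where the noise level cancels. This paper gives one rule that sizes the split for every learning algorithm, treated as a black box, with no tuning parameter and no knowledge of the noise. It covers squared loss with sub-Gaussian noise, as well as log loss. Up to an explicit remainder, the rule comes within a factor $4/3$ of the best split, and no rule attains a smaller factor. If the learning curve is a power law with exponent $\alpha\neq1/2$, then under moment conditions the factor tends to one. For $\alpha>1/2$ the rule also finds the optimal training size itself, which has order $m^{2/(1+2\alpha)}$ for $m$ data points. For least squares it returns Dubbs's $m^{2/3}$ law with its constant. By contrast, any formula in the size and dimension of the data can lose a factor of order $\sqrt m$. The main step is an inequality for mixtures of parabolas.
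\end{abstract}

\section{Introduction}

A modeler with $m$ data points trains on $p$ of them and reports the average loss $T_p$ on the rest. Dubbs \cite{Dubbs1} proposed choosing $p$ to minimize the \emph{integrity metric}
\[ I(p)=E[(T_p-\sigma^2)^2], \]
where $\sigma^2$ is the noise level of the data. For least squares on $n$ Gaussian features he showed that the minimizer depends only on $m$ and $n$ and grows like $(n(n+2))^{1/3}m^{2/3}$. His larger goal was an algorithm that sizes the training, validation and test sets for whatever model is at hand. The obstacle is that in general the noise level does not cancel, and it cannot be estimated at any guaranteed rate \cite{ADG}. Resampling shows how fast a learning curve falls, but not how far above the noise it lies, and the best split depends on both.

This paper finds the cost of that missing number. It is a factor of $4/3$ in the leading term of the metric, and an explicit rule attains it. The learner may be a tree ensemble or a neural network. It need not be stable, consistent or well specified, and it may get worse with more data. On regular power-law learning curves the same rule loses nothing asymptotically (Theorem~\ref{thm:power}). The rule uses all of the data to pick a size, and the split is then drawn at random. Reading the data in this way is necessary, since rules that leave the test rows unread can lose a factor of order $\sqrt m$ (Proposition~\ref{prop:sealed}).

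Earlier answers rely on a particular model or on inputs the modeler does not have. The $m^{2/3}$ law is derived for a simpler problem in \cite{LG}, for least squares in \cite{Dubbs1}, and for ridge regression in \cite{Dubbs2}, which leaves nonlinear models open. Other criteria are optimized in \cite{PB,AM,Joseph}. The prescriptions of \cite{Guyon,Kearns} require complexity or accuracy parameters, and \cite{DSP} tunes a split to control the level of a significance test. The closest work is that of McAlinn and Takanashi \cite{MT}, who size the hold-out set of a general learner from its estimated learning curve. They use a different, mean--variance criterion, and they take the noise level as an input, observing that the answer changes materially with it. I know of no earlier guarantee for the integrity metric that holds for all learners. Judging a procedure by its worst ratio to an oracle is standard in adaptive estimation \cite{Lepski,Tsybakov,AKS}, and a sharp leading constant of the kind found here is known in density estimation \cite{BKM}.

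The proof has three parts. Once the data are fixed, the squared error of each size, averaged over random splits, is a known parabola in the unknown noise level. An exponential inequality shows that the noise level cannot lie far above the vertex of any of these parabolas. Finally, some mixture of two of the parabolas is within a factor $4/3$ of their minimum everywhere below the lowest vertex. Together with a matching lower bound, this gives the following theorem.

\begin{theorem}\label{thm:main}
There is a rule which takes any learning algorithm, $m$ data points, and a list of $K$ training sizes that each leave at least $k$ test points, and picks a size $\hat p$ with
\[ I(\hat p)\le\frac43\left(\sqrt{I^*}+O\Big(\frac1{\sqrt m}+\frac{\log 2K}{k}\Big)\right)^2 . \]
Here $I^*$ is the least value of $I$ on the list, and the implied constant depends only on the noise. No rule satisfies this bound with a factor smaller than $4/3$.
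\end{theorem}

Subsection~\ref{sub:primary} contains the rule and the full statement.

\section{Results}

\subsection{Background on losses and random splits}

The rows $Z_1,\dots,Z_m$ are i.i.d., and $Z$ is a fresh row. A predictor $f$ suffers a real-valued loss $\ell(f,z)$. Let $f^*$ be a predictor with the least possible expected loss, and put
\[ \ell^*(z)=\ell(f^*,z),\qquad g(f,z)=\ell(f,z)-\ell^*(z), \]
\[ \sigma^2=E\ell^*(Z),\qquad v=\Var\ell^*(Z),\qquad \bar\sigma^2=\frac1m\sum_{i=1}^m\ell^*(Z_i). \]
For squared loss $\sigma^2$ is the noise variance, and for log loss it is the conditional entropy. The quantity $\bar\sigma^2$ is the noise actually present in the sample. The standing assumptions are that $v<\infty$ and that, for some $\eta>0$,
\begin{equation}\label{eq:central}
E\exp(-\eta\,g(f,Z))\le1\quad\text{for every predictor } f.
\end{equation}
This is the \emph{central condition} of \cite{vE}. The rule will use neither $\eta$ nor $v$. The following cases are standard.

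\begin{proposition}
Condition \eqref{eq:central} holds for rows $Z=(X,Y)$ in each of these cases:
\begin{enumerate}
\item squared loss, where $Y=f^*(X)+\epsilon$ and $E[\exp(u\epsilon)\mid X]\le\exp(u^2\sigma_0^2/2)$ for all $u$, with $\eta=1/(2\sigma_0^2)$;
\item log loss, $\ell(f,z)=-\log f(y\mid x)$, with $\eta=1$;
\item binary $0$--$1$ loss, where $\Pr(Y\ne f^*(X)\mid X)\le\nu$ for some $\nu\in(0,\frac12)$, with $\eta=\log\frac{1-\nu}{\nu}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Condition on $X$. In the first case $g=h^2-2h\epsilon$ with $h=f(X)-f^*(X)$, so the expectation is at most $\exp(-\eta h^2+2\eta^2\sigma_0^2h^2)=1$. In the second it is at most the total mass of $f(\cdot\mid X)$. In the third it is $1$ if $f(X)=f^*(X)$, and at most $(1-\nu)\exp(-\eta)+\nu\exp(\eta)=1$ otherwise.
\end{proof}

A \emph{learner} is any measurable map from finite sequences of rows to predictors. (Random seeds can be appended to the rows.) Shuffle the rows by a uniform permutation $\pi$. Let $f_p$ be the predictor trained on the first $p$ shuffled rows, and let $T_p$ be its average loss on the others. Its excess risk $\cE_p=E[g(f_p,Z)\mid f_p]$ is nonnegative, and
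\begin{equation}\label{eq:I}
I(p)=E\left[\cE_p^2+\frac{\Var(\ell(f_p,Z)\mid f_p)}{m-p}\right].
\end{equation}

Fix a list $\cP\subset\{1,\dots,m-1\}$ of $K$ sizes and let $k=m-\max\cP$. A \emph{sizing rule} sees the data, may run the learner as often as it likes, and returns a possibly random size $\hat p\in\cP$. The shuffle $\pi$ is drawn afterwards, independently. Define
\[ I(\hat p)=E[(T_{\hat p}-\sigma^2)^2],\qquad J(\hat p)=E[(T_{\hat p}-\bar\sigma^2)^2], \]
and let $I^*$ and $J^*$ be their minima over fixed $p\in\cP$. The metric $J$ omits the error $\bar\sigma^2-\sigma^2$, which no split can affect, so it is the finer measure for fast learners.

Write $E_\pi$ for the average over shuffles with the data held fixed, $\|\cdot\|$ for the $L^2$ norm of a random variable, and $x_\pm=\max\{\pm x,0\}$. Two classical facts will be used.

\begin{proposition}\label{prop:classical}
(i) If $H$ is a square-integrable function of the first $p$ shuffled rows, then $\Var(E_\pi H)\le(p/m)\Var H$ \cite{H48}.

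(ii) Shuffle $m$ fixed numbers whose sample variance, with divisor $m-1$, is $\hat v$. The average of the last $m-p$ of them is a martingale in $p$. Its mean is the overall average and its variance is $\hat v\,p/(m(m-p))$.
\end{proposition}

Let $D_p$ and $W_p$ be the averages of $g(f_p,\cdot)$ and of $\ell^*-\sigma^2$ over the test rows. Then
\begin{equation}\label{eq:DW}
T_p-\sigma^2=D_p+W_p,\qquad E_\pi W_p=\bar\sigma^2-\sigma^2 .
\end{equation}

\subsection{Two simple inequalities}

The following quantities can be computed from the data:
\[ U_p=E_\pi T_p,\qquad V_p=E_\pi(T_p-U_p)^2,\qquad M=\min_{p\in\cP}U_p, \]
\[ e_p=U_p-M\ge0,\qquad s_p=e_p^2+V_p,\qquad q_p(y)=(y+e_p)^2+V_p. \]
The first is the leave-$(m-p)$-out cross-validation error. For every real $t$,
\begin{equation}\label{eq:parabola}
E_\pi(T_p-t)^2=q_p(M-t).
\end{equation}
A \emph{lottery} is a probability distribution on $\cP$. Write $\bar e$, $\bar s$ and $\bar q$ for the averages of $e_p$, $s_p$ and $q_p$ under it. Call the lottery \emph{safe} if
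\begin{equation}\label{eq:safe}
\bar q(y)\le q_p(y)+\tfrac13q_p(|y|)\qquad\text{for all }y\in\mathbb R\text{ and all }p\in\cP.
\end{equation}
For $y\ge0$ this says that $\bar q\le\frac43\min_pq_p$. Three times the slack in \eqref{eq:safe} equals $y^2+2|y|c+4s_p-3\bar s$, where $c=4e_p-3\bar e$ for $y\ge0$ and $c=3\bar e-2e_p$ for $y\le0$. So safety is equivalent to
\begin{equation}\label{eq:check}
4s_p-3\bar s\ge\max\{0,\ 3\bar e-4e_p,\ 2e_p-3\bar e\}^2\qquad\text{for all }p\in\cP.
\end{equation}

\begin{lemma}\label{lem:lottery}
For any numbers $e_p\ge0$ and $V_p\ge0$ there is a safe lottery on at most two sizes.
\end{lemma}

\begin{proof}
If every $e_p$ is zero, take a size with the least $V_p$. Otherwise let $r(b)=\min_p\sqrt{q_p(b)}$, and call $p$ \emph{active at $b$} if it attains this minimum. Let $B_+$ be the set of real $b$ at which some active $p$ has $3e_p\ge b+r(b)$. Define $B_-$ in the same way with $3e_p\le b+r(b)$.

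These two sets are closed and cover $\mathbb R$, and $B_-$ contains all large $b$. As $b\to-\infty$, the active sizes have $e_p=\max_je_j>0$ and $b+r(b)\to-\max_je_j$, so all very negative $b$ lie in $B_+\setminus B_-$. Since $\mathbb R$ is connected, the sets meet. Let $b$ be their least common point and let $r=r(b)$. Mixing two sizes active at $b$ gives a lottery with
\begin{equation}\label{eq:balance}
3\bar e=b+r,\qquad \bar q(b)=r^2 .
\end{equation}

Fix $p$, and write $e=e_p$ and $\omega=q_p(b)-r^2\ge0$. The difference $R=\bar q-q_p$ is affine with slope $2(\bar e-e)$, so
\[ 3R(y)=-3\omega+2(y-b)(b+r-3e). \]
Suppose first that $y=b+u$ with $u\ge0$. Then $q_p(y)=r^2+\omega+u^2+2u(b+e)$, and hence
\[ q_p(y)-3R(y)=(r-u)^2+4\omega+8ue\ge0 . \]
Suppose next that $y=b-u$ with $u>0$. Put $x=e-b$ and $d=b+e-r$, so that $e-y=x+u$ and $3e-b-r=2x+d$. Then
\[ (e-y)^2-3R(y)=(x-u)^2+3\omega-2ud . \]
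If $d\le0$, this is nonnegative. If $d>0$, use $\omega\ge(b+e)^2-r^2=d(d+2r)$ to bound it below by
\[ (x-u+d)^2+2d(d+3r-x)=(x-u+d)^2+4d(b+r), \]
which is nonnegative because $b+r=3\bar e\ge0$.

In all cases $3R(y)\le\max\{q_p(y),(e-y)^2\}\le q_p(|y|)$.
\end{proof}

The second inequality says that cross-validation cannot fall far below the noise in the sample, whatever the learner does.

\begin{lemma}\label{lem:floor}
Let $\Delta=(\bar\sigma^2-M)_+$. Then
\[ \|\Delta\|\le\lambda:=\frac{2+\log K}{\eta k}. \]
\end{lemma}

\begin{proof}
Given the training rows, the test rows are i.i.d., so \eqref{eq:central} gives $E\exp(-\eta(m-p)D_p)\le1$. By \eqref{eq:DW}, $U_p-\bar\sigma^2=E_\pi D_p$. Applying Jensen's inequality to the average over shuffles, as in \cite{H63}, and then Markov's inequality,
\begin{equation}\label{eq:tail}
\Pr(\bar\sigma^2-U_p>x)\le\exp(-\eta(m-p)x),\qquad x\ge0.
\end{equation}
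By a union bound, $\eta k\Delta$ is stochastically dominated by $\log K$ plus a standard exponential variable. That variable has $L^2$ norm $\sqrt2$.
\end{proof}

\subsection{Primary results}\label{sub:primary}

\noindent\textbf{The rule.} Let $i$ be a size that minimizes $s_p$. If \eqref{eq:check} holds with $\bar e=e_i$ and $\bar s=s_i$, return $i$. Otherwise draw $\hat p$ from the lottery \eqref{eq:balance}. Ties go to smaller sizes.

\medskip
The size $i$ would be the best one if the noise level were equal to $M$. The rule uses it when it is safe and hedges between two sizes when it is not. Either way $\hat p$ comes from a safe lottery. Here is the main theorem in full.

\begin{restated}
(a) For every learner, every list $\cP$, and every distribution satisfying the standing assumptions, the rule has
\[ I(\hat p)\le\frac43\left(\sqrt{I^*}+\sqrt{v/m}+\lambda\right)^2,\qquad J(\hat p)\le\frac43\left(\sqrt{J^*}+\lambda\right)^2 . \]
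(b) Let $0\le\rho<4/3$. Suppose that $1\in\cP$, $k\to\infty$ and $k/m\to0$. For each large $m$ there is a learner such that every sizing rule, even one designed for that learner, has
\[ I(\hat p)\ge\rho I^*+\frac{4-3\rho}{2k} \]
on some regression problem with squared loss and independent Gaussian noise of variance between $1/2$ and $1$.
\end{restated}

In (b) one has $v\le2$ and may take $\eta=1/2$. If also $k/\log^2m\to\infty$, then $v/m+\lambda^2=o(1/k)$. Since $|\sqrt I-\sqrt J|\le\sqrt{v/m}$ for every rule, neither bound in (a) can hold with a factor below $4/3$.

\begin{proof}
(a) Let $t$ be $\sigma^2$ or $\bar\sigma^2$, and put $y=M-t$. The function $\sqrt{q_p}$ is $1$-Lipschitz, so $\sqrt{q_p(|y|)}\le\sqrt{q_p(y)}+2y_-$. By \eqref{eq:safe}, for every $p\in\cP$,
\[ \bar q(y)\le q_p(y)+\tfrac13\left(\sqrt{q_p(y)}+2y_-\right)^2\le\tfrac43\left(\sqrt{q_p(y)}+y_-\right)^2 . \]
Take expectations, and use \eqref{eq:parabola} and Minkowski's inequality:
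\begin{equation}\label{eq:master}
\|T_{\hat p}-t\|^2\le\tfrac43\left(\|T_p-t\|+\|(t-M)_+\|\right)^2 .
\end{equation}
By Lemma~\ref{lem:floor}, the last norm is at most $\lambda$ when $t=\bar\sigma^2$, and at most $\lambda+\sqrt{v/m}$ when $t=\sigma^2$.

(b) The idea of disguising signal as noise is the one used for the Bayes error in \cite{ADG}. Put $h=k^{-1/2}$. The learner predicts the constant $\sqrt h$ if $p<m-k$, and predicts $0$ otherwise. Let $X$ be uniform on $\{1,\dots,m^3\}$ and let $\epsilon$ be an independent standard Gaussian. For $\theta\in\mathbb R^{m^3}$ consider the problems
\[ P_0:\ Y=\epsilon,\qquad\qquad Q_\theta:\ Y=\sqrt{2h}\,\theta_X+\sqrt{1-2h}\,\epsilon . \]
Their noise levels are $1$ and $1-2h$. Denote their integrity metrics by $I_0$ and $I_\theta$. Let $\theta$ have i.i.d.\ standard Gaussian coordinates. The event $G$ that $X_1,\dots,X_m$ are distinct has probability at least $1-1/m$. On $G$, the law of the data under $Q_\theta$, averaged over $\theta$, equals their law under $P_0$. Since
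\[ 3(T-1)^2+(T-1+2h)^2=(2T-2+h)^2+3h^2, \]
every sizing rule satisfies
\[ 3I_0(\hat p)+E_\theta I_\theta(\hat p)\ge E_{P_0}\Big[\mathbf 1_G\min_p\big\{(2U_p-2+h)^2+4V_p+3h^2\big\}\Big]. \]

Under $P_0$, all sizes $p<m-k$ share the value $U_p=\frac1m\sum_i(Y_i-\sqrt h)^2$. This is $1+h+o_P(h)$, because $m^{-1/2}=o(h)$. For $p=m-k$ one has $U_p=1+o_P(h)$, and $V_p=(2+o_P(1))h^2$ by Proposition~\ref{prop:classical}(ii). In both cases the expression in braces is $(12+o_P(1))h^2$. It is nonnegative, so
\[ 3I_0(\hat p)+E_\theta I_\theta(\hat p)\ge(12-o(1))h^2 . \]

On the other hand, $I_0(1)=h^2+(2+4h)/(m-1)$. After averaging over $\theta$, each $Y_i$ is standard Gaussian, and $\Cov(Y_i^2,Y_j^2)\le2/m^3$ for $i\ne j$. Hence $E_\theta I_\theta(m-k)\le4h^2+2/k+2/m^3$, and
\[ 3I_0^*+E_\theta I_\theta^*\le(9+o(1))h^2 . \]
The weights sum to $4$, so one of these problems has $I(\hat p)-\rho I^*\ge(12-9\rho-o(1))/(4k)$. This proves (b).
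\end{proof}

The term $\sqrt{v/m}$ in part (a) matters only when $I^*$ has order $1/m$. The next result has no additive term. Its first bound is the reason that \eqref{eq:safe} was required for negative $y$ as well.

\begin{corollary}\label{cor:ratio}
Let $m\to\infty$ with $k/(\sqrt m\log2K)\to\infty$. The learner and the distribution may change with $m$, provided that $\ell^*\ge0$, that $E\ell^*(Z)^2$ stays bounded, and that $\eta$ and $v$ stay bounded away from zero. Then
\[ I(\hat p)\le(5/3+o(1))\,I^* . \]
The factor improves to $4/3+o(1)$ if $mI^*\to\infty$, and to $1+o(1)$ if $mI^*/v\to1$.
\end{corollary}

\begin{proof}
Assume $I^*<\infty$, let $p$ attain it, and put $j=m-p$. From \eqref{eq:central} and $\exp(-x)\ge1-x+x_-^2/2$ one gets $E[g(f_p,Z)_-^2\mid f_p]\le2\cE_p/\eta$. Since $\ell^*\ge0$, the Cauchy--Schwarz inequality gives
\begin{align*}
E[D_pW_p\mid f_p]&=\frac1j\Cov\big(g(f_p,Z),\ell^*(Z)\mid f_p\big)\\
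&\ge-\frac Cj\left(\sqrt{\cE_p}+\cE_p\right)\ge-2Cj^{-1/4}\left(\cE_p^2+\frac1j\right).
\end{align*}
The last step uses $\sqrt z+z\le2(1+z^2)$ with $z=\cE_p\sqrt j$. Now $ED_p^2\ge E\cE_p^2$ and $EW_p^2=v/j$, so $E[D_pW_p]\ge-o(1)(ED_p^2+EW_p^2)$. As $I^*=E(D_p+W_p)^2$, it follows that
\begin{equation}\label{eq:reflect}
ED_p^2+v/j\le(1+o(1))I^*,\qquad E(D_p-W_p)^2\le(1+o(1))I^* .
\end{equation}
In particular $\lambda=o(m^{-1/2})=o(\sqrt{I^*})$.

Let $y=M-\sigma^2$, and note that $q_p(|y|)=q_p(y)+4y_-e_p$. If $y<0$, then $4y_-e_p\le(e_p-y)^2$, and \eqref{eq:DW} gives
\[ 0\le e_p-y=E_\pi(D_p-W_p)+2(\bar\sigma^2-M)\le E_\pi(D_p-W_p)+2\Delta . \]
So \eqref{eq:safe} yields $I(\hat p)\le\frac43I^*+\frac13(\|D_p-W_p\|+2\lambda)^2$, and the first claim follows from \eqref{eq:reflect}.

The second claim is immediate from Theorem~\ref{thm:main}(a). For the third, \eqref{eq:reflect} forces $p=o(m)$ and $ED_p^2=o(1/m)$. Then $J(p)=o(1/m)$ by Proposition~\ref{prop:classical}(ii). Hence $J(\hat p)=o(1/m)$ and $I(\hat p)\sim v/m$.
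\end{proof}

\begin{remark}[Validation sets]
The proof of part (a) uses only that each candidate is tested on at least $k$ final rows that it has not seen. The list may therefore consist of any $K$ plans of the form ``train on $p_1$ rows, tune on the next $p_2$, test on the rest.'' There are fewer than $m^2$ such pairs. So the rule sizes all three sets at once, with the same factor $4/3$ and with $\lambda\le(2+2\log m)/(\eta k)$.
\end{remark}

\begin{remark}[Very small test sets]
If a valid $\eta$ is known and $m\ge3$, no minimum test size is needed. Let $\lambda_p=2\log m/(\eta(m-p))$, and run the rule on all sizes with $U_p+\lambda_p$ and $V_p+\lambda_p^2$ in place of $U_p$ and $V_p$. Then for every $p<m$,
\[ I(\hat p)\le\frac43\left(\sqrt{I(p)}+2\sqrt{v/m}+\frac{7\log m}{\eta(m-p)}\right)^2 . \]
To see this, define $M$, $e_p$, $q_p$, $\Delta$ and $y=M-\sigma^2$ from the modified numbers. By \eqref{eq:tail}, $E\Delta^2\le m^{-2}\sum_{j\ge1}2/(\eta j)^2\le4/(\eta m)^2$. For each size,
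\[ E_\pi(T_p-\sigma^2)^2=q_p(y)-2\lambda_p(y+e_p)\le\big(\sqrt{q_p(y)}+y_-\big)^2, \]
so $\sqrt{I(\hat p)}\le\sqrt{E\bar q(y)}+\|y_-\|$. Also $\sqrt{Eq_p(y)}\le\sqrt{I(p)}+\sqrt2\lambda_p$. The first display in the proof of (a) now gives the bound.
\end{remark}

The rule reads every row before the test set is drawn. The effect on inference is limited: by a union bound, an interval for the risk of $f_p$ that fails with probability $\delta/K$ at each fixed size fails with probability at most $\delta$ at $\hat p$. One might still prefer a \emph{sealed} rule. Such a rule reads the shuffled rows one at a time, stops at a possibly randomized stopping time $\tau<m$, trains on the rows it has read, and tests on the rest. Every formula in $(m,n)$ is a sealed rule. No sealed rule attains a constant factor.

\begin{proposition}\label{prop:sealed}
Let $k=\lceil\sqrt m\,\rceil$. There is $c>0$ such that, for each large $m$, there is a learner for which every sealed rule has
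\[ I(\tau)\ge c\sqrt m\,\min\{I(1),I(m-k)\} \]
on some squared-loss problem with $n=m-2k$ features and $|Y|\le3/2$.
\end{proposition}

\begin{proof}
Let $X$ be uniform on $\mathbb F_2^n$ and let $Y=S+\epsilon$, with $\epsilon$ independent and uniform on $[-\frac12,\frac12]$. Under $P_0$, $S$ is an independent random sign. Under $Q_\theta$, for $\theta\in\mathbb F_2^n$, it is the parity $(-1)^{\langle\theta,X\rangle}$. The learner predicts $0$ if $p<m-k$. Otherwise it returns a parity that matches the signs of all training labels, or $0$ if there is none.

Under $P_0$ the zero predictor is optimal, so $I(1)=O(1/m)$. Under $Q_\theta$, a wrong parity survives $m-k=n+k$ rows with probability at most $2^{-k}$, so $I(m-k)=O(1/k)$.

Formula \eqref{eq:I} holds with $\tau$ in place of $p$, since the unread rows are still i.i.d. The loss of every predictor has variance at least $\Var(\epsilon^2)$. Let $F$ be the event $\tau\le n-k=m-3k$. If $P_0(F)\le\frac12$, then $I(\tau)\ge\Var(\epsilon^2)/(6k)$ under $P_0$, which proves the claim.

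Suppose instead that $P_0(F)>\frac12$. The first $n-k$ feature vectors are linearly independent except with probability $2^{-k}$. When they are, a uniformly random $\theta$ gives them independent uniform signs. So $Q_\theta(F)\ge\frac12-2^{-k}\ge\frac14$ for some $\theta$. On $F$ the learner predicts $0$, which has excess risk $1$ under $Q_\theta$. Thus $I(\tau)\ge\frac14$, which again proves the claim.
\end{proof}

On these same problems, Theorem~\ref{thm:main}(a) with $\cP=\{1,m-k\}$ gives a bounded ratio.

\subsection{Computational cost}

It is not necessary to average over all $m!$ shuffles. Draw $N$ independent shuffles, and let $E_\pi$ denote the average over these alone. Run the rule, and report the split of size $\hat p$ from one of the same $N$ shuffles, chosen uniformly. This takes $NK$ fits.

\begin{proposition}
For this procedure, Theorem~\ref{thm:main}(a) holds with $\lambda+2\sqrt{v/(Nk)}$ in place of $\lambda$.
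\end{proposition}

\begin{proof}
Identity \eqref{eq:parabola} is exact for the new $E_\pi$, and each sampled shuffle is uniform, so \eqref{eq:master} still holds. Now $U_p-\bar\sigma^2=E_\pi D_p+L_p$, where $L_p=E_\pi W_p-(\bar\sigma^2-\sigma^2)$. The proof of Lemma~\ref{lem:floor} still gives $\|\max_p(E_\pi D_p)_-\|\le\lambda$. Given the data, $L_p$ is an average of $N$ independent centered martingales, by Proposition~\ref{prop:classical}(ii). Doob's inequality gives $E\max_{p\le m-k}L_p^2\le4EL_{m-k}^2\le4v/(Nk)$.
\end{proof}

For example, take the nine training fractions $10\%,20\%,\dots,90\%$ and $N=40$. Then the procedure uses $360$ fits for any $m$, and the new term equals the term $\sqrt{v/m}$ already present in the bound for $I$.

\subsection{Analysis of the method on power-law learning curves}

The factor $4/3$ is a worst case. This subsection shows that the rule of Subsection~\ref{sub:primary} is asymptotically exact on power laws, without being told the exponent or that there is one. Use the list
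\[ \cP=\big\{\lfloor(1+1/\log m)^j\rfloor:\ j\ge0\big\}\cap[1,\,m-m^{2/3}], \]
for which $K=O(\log^2m)$ and $\lambda=o(m^{-1/2})$. Let $p^*$ minimize $I(p)$ over \emph{all} $1\le p<m$. Let $G_p$ be the sum of $\ell^*-\sigma^2$ over the training rows.

\begin{theorem}\label{thm:power}
Fix a learner and a distribution with $v>0$, and let $m\to\infty$. Suppose that $E\cE_p>0$ for every $p$ and that, for some $a,\alpha>0$,
\[ E\cE_p\sim ap^{-\alpha},\qquad Eg(f_p,Z)^2=O(p^{-\alpha})\qquad(p\to\infty). \]
(a) Let $\alpha>1/2$. Suppose that $E\ell^*(Z)^4<\infty$, $E\cE_p^2\sim Ap^{-2\alpha}$, $E\cE_p^4=O(p^{-4\alpha})$, and
\begin{equation}\label{eq:cov}
|\Cov(\cE_p,G_p)|+|\Cov(g(f_p,Z),\ell^*(Z))|=o(p^{1/2-\alpha}).
\end{equation}
Then
\[ p^*\sim p_0:=\left(\frac{2\alpha A}{v}\,m^2\right)^{1/(1+2\alpha)}, \]
$\hat p/p^*\to1$ in probability, and $I(\hat p)/I(p^*)\to1$.

(b) Let $\alpha<1/2$. Suppose that $\Var\cE_p=O(p^{-2\alpha-c})$ for some $c>0$. Then $I(\hat p)/I(p^*)\to1$.
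\end{theorem}

By Cauchy--Schwarz, \eqref{eq:cov} is automatic when $\alpha<1$ and $A=a^2$.

\begin{proof}
Below, $C$ and $\delta$ are positive constants that may change from line to line. Write
\[ T_p-\bar\sigma^2=\cE_p+\beta_p+\zeta_p,\qquad \beta_p=W_p-E_\pi W_p,\qquad \zeta_p=D_p-\cE_p . \]
Fix $p_1$ beyond which the assumed moment bounds hold. For $p\ge p_1$,
\begin{equation}\label{eq:zeta}
\|\zeta_p\|^2\le Cp^{-\alpha}/(m-p).
\end{equation}
For each fixed $p$, the quantity $U_p-\bar\sigma^2=E_\pi g(f_p,Z_{\pi(p+1)})$ exceeds a positive constant with probability tending to one. To see this, truncate $g$ from above so that its mean stays positive. Its negative part is square-integrable by \eqref{eq:central}, so Proposition~\ref{prop:classical}(i) applies. Finally, since $K=O(\log^2m)$, errors that are uniformly $O(m^{-\delta})$ in $L^2$ are $o_P(1)$ simultaneously over $\cP$.

\medskip
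\emph{(a) The optimal size.} Put
\[ r^2=Ap_0^{-2\alpha},\qquad u_p=(p_0/p)^\alpha,\qquad \kappa=a/\sqrt A\in(0,1],\qquad \phi(u)=u^2+2\alpha u^{-1/\alpha}. \]
Then $r$ has order $m^{-2\alpha/(1+2\alpha)}$, and
\[ ap^{-\alpha}=\kappa ru_p,\qquad Ap^{-2\alpha}+vp/m^2=r^2\phi(u_p). \]
The function $\phi$ has its unique minimum at $1$, and it tends to infinity at $0$ and at $\infty$. By \eqref{eq:I} and \eqref{eq:cov}, as $p\to\infty$ and uniformly in $m>p$,
\[ I(p)-\frac vm=E\cE_p^2+\frac{vp}{m(m-p)}+\frac{o(p^{1/2-\alpha})}{m-p}. \]
The last term is negligible against the sum of the other two. This follows from the arithmetic--geometric mean inequality if $p\le m/2$, and from $\alpha>1/2$ otherwise. Also $I(p)\ge(E\cE_p)^2>0$ for fixed $p$, so $p^*\to\infty$. Comparing $p^*$ with $\lfloor p_0\rfloor$ gives $p^*\sim p_0$ and $I(p^*)\sim v/m$.

The list contains a size asymptotic to $p_0$, so $J^*=O(r^2)=o(1/m)$. By Theorem~\ref{thm:main}(a), $J(\hat p)=o(1/m)$, and so $I(\hat p)\sim v/m$ as well.

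\medskip
\emph{The inputs to the rule.} Fix $\gamma$ with $2/(1+2\alpha)<\gamma<1$, and consider first the sizes $p>m^\gamma$ in $\cP$. Here $\|\cE_p\|\le Cm^{-\alpha\gamma}$, and \eqref{eq:zeta} gives $\|\zeta_p\|^2\le C(m^{-1-\alpha\gamma}+m^{-2/3-\alpha})$. Since $\alpha+\frac12\ge4\alpha/(1+2\alpha)$, both $\|\cE_p\|$ and $\|\zeta_p\|$ are $O(rm^{-\delta})$. By Proposition~\ref{prop:classical}(ii), $E_\pi\beta_p=0$ and $E_\pi\beta_p^2\ge(v-o_P(1))m^{\gamma-2}$. So, uniformly over these sizes,
\[ U_p-\bar\sigma^2=o_P(r),\qquad V_p/r^2\to\infty\ \text{in probability}. \]
Lemma~\ref{lem:floor}, applied to the sizes $p\le m^\gamma$, shows that their values $U_p$ are at least $\bar\sigma^2-O_P(\log m/m)$. Since $\log m/m=o(r)$, it follows that $M=\bar\sigma^2+o_P(r)$.

Next consider $p_1\le p\le m^\gamma$. Put $\rho_p^2=r^2\phi(u_p)\ge r^2$ and $H_p=\cE_p-G_p/m$. The identity $\beta_p=(p(\bar\sigma^2-\sigma^2)-G_p)/(m-p)$ gives $\|\beta_p+G_p/m\|\le C\rho_p\sqrt{p/m}$. Also $\|\zeta_p\|^2\le C\rho_p/m\le C\rho_p^2/(mr)$. Hence
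\[ \|T_p-\bar\sigma^2-H_p\|\le C\rho_pm^{-\delta}. \]
The variable $H_p$ depends only on the training rows, and $EH_p^4\le C\rho_p^4$. By Proposition~\ref{prop:classical}(i), $E_\pi H_p$ and $E_\pi H_p^2$ lie within $C\rho_pm^{-\delta}$ and $C\rho_p^2m^{-\delta}$ of their means in $L^2$. Since $s_p=E_\pi(T_p-M)^2$, it follows that, uniformly over these sizes,
\[ e_p=E\cE_p+o_P(\rho_p),\qquad s_p=EH_p^2+o_P(\rho_p^2). \]
By \eqref{eq:cov}, $EH_p^2\sim\rho_p^2$ as $p\to\infty$.

Now restrict to events of probability tending to one on which all these errors obey deterministic bounds tending to zero. Take any sequence of data sets in these events, and any sizes $p\in\cP$ with $u_p\to u\in[0,\infty]$ along a subsequence. The estimates above show that
\begin{equation}\label{eq:limits}
\begin{cases}
e_p/r\to\kappa u\ \text{ and }\ s_p/r^2\to\phi(u)&\text{if }0<u<\infty,\\
s_p/r^2\to\infty&\text{if }u\in\{0,\infty\}.
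\end{cases}
\end{equation}
So the minimizer $i$ of $s_p$ satisfies $i/p_0\to1$, $e_i/r\to\kappa$ and $s_i/r^2\to\phi(1)$.

\medskip
\emph{Safety.} It remains to show that $i$ eventually passes the test \eqref{eq:check}. If it does not, take violating sizes $p$ along a subsequence with $u_p\to u$.

Suppose that $u\in\{0,\infty\}$. The first two entries of the maximum in \eqref{eq:check} are at most $3e_i=O(r)$, so they cause no violation. If the third entry is positive, then $e_p\le\sqrt{s_p}$ gives
\[ (2e_p-3e_i)^2\le4s_p-12e_i\sqrt{s_p}+9e_i^2 . \]
This is eventually below $4s_p-3s_i$, because $e_i\sqrt{s_p}/r^2\to\infty$.

Suppose that $0<u<\infty$. By \eqref{eq:limits} and $\kappa\le1$, it is enough to prove
\begin{equation}\label{eq:strict}
4\phi(u)-3\phi(1)>\max\{0,\ 3-4u,\ 2u-3\}^2 .
\end{equation}
The left side is at least $\phi(1)>0$, which settles $3/4\le u\le3/2$. Since $\alpha u^{-1/\alpha}\ge\alpha-\log u$, the left side also strictly exceeds $4u^2-3-8\log u$. For $u<3/4$,
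\[ (3-4u)^2-(4u^2-3)=12(1-u)^2\le8(1-u)+4(1-u)^2\le-8\log u . \]
For $u>3/2$,
\[ (2u-3)^2-(4u^2-3)=-12(u-1)\le-8\log u . \]
This proves \eqref{eq:strict}. So $\hat p=i$ with probability tending to one, and $\hat p/p^*\to1$.

\medskip
\emph{(b)} Put $r=am^{-\alpha}$. For $p\ge p_1$ in $\cP$, Proposition~\ref{prop:classical}(i) and \eqref{eq:zeta} give
\[ \|U_p-\bar\sigma^2-E\cE_p\|\le\sqrt{(p/m)\Var\cE_p}+\|\zeta_p\|\le Cp^{-\alpha}m^{-\delta}. \]
Since $\min_{p<m}E\cE_p\sim r$, the variable $\xi=(r+\bar\sigma^2-M)_+$ is $o_P(r)$. Also $\xi\le\min\{\xi,r\}+\Delta$, so $\|\xi\|=o(r)$ by bounded convergence and Lemma~\ref{lem:floor}.

Choose $j\in\cP$ with $m-j$ of order $m/\log m$. Then $\|T_j-\bar\sigma^2-r\|=o(r)$. Together with $M\le U_j$ and the bound on $\xi$, this gives $\|M-\bar\sigma^2-r\|=o(r)$. Safety at $y=0$ now yields
\[ \|T_{\hat p}-M\|^2\le\tfrac43\|T_j-M\|^2=o(r^2). \]
As $\|\bar\sigma^2-\sigma^2\|=o(r)$, both $I(\hat p)$ and $I(j)$ are asymptotic to $r^2$. Finally, $I(p^*)\ge(E\cE_{p^*})^2\ge(1-o(1))r^2$.
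\end{proof}

\begin{corollary}
For least squares with a fixed number $n$ of Gaussian features and Gaussian noise, as in \cite{Dubbs1}, the rule has
\[ \frac{\hat p}{(n(n+2))^{1/3}m^{2/3}}\to1\quad\text{in probability}. \]
\end{corollary}

\begin{proof}
Use the minimum-norm fit when $p<n$. For $p\ge n$, $\cE_p$ has the classical law $\sigma^2\chi^2_n/\chi^2_{p-n+1}$, with independent numerator and denominator. So $\alpha=1$, $a=n\sigma^2$, $A=n(n+2)\sigma^4$, $v=2\sigma^4$ and $E\cE_p^4=O(p^{-4})$. Gaussian moments give
\[ Eg(f_p,Z)^2=4\sigma^2E\cE_p+3E\cE_p^2,\qquad \Cov(g(f_p,Z),\ell^*(Z))=0. \]
Given the features, $\cE_p$ is a quadratic form in the training noise, so $\Cov(\cE_p,G_p)=2\sigma^2E\cE_p=O(1/p)$. Theorem~\ref{thm:power}(a) applies.
\end{proof}

\section{Discussion}

The automatic sizing envisaged in \cite{Dubbs1} is possible for every learner, provided the algorithm is given the data and not only $(m,n)$. Not knowing the noise level then costs a factor $4/3$ in the worst case. The $m^{2/3}$ law is the case $\alpha=1$ of the law $m^{2/(1+2\alpha)}$, and the rule finds the right member of this family by itself.

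Three points remain open. First, the factor $4/3$ is sharp for $J$, and for $I$ when $I^*$ is much larger than $1/m$. For the plain ratio $I(\hat p)/I^*$ over all regimes, the best constant is only shown to lie between $4/3$ and $5/3$. Second, Theorem~\ref{thm:power} omits $\alpha=1/2$, which falls in that gap. Third, \eqref{eq:central} excludes $0$--$1$ loss when the label noise comes arbitrarily close to $1/2$. Inequality \eqref{eq:master} holds there too, but its last term need not be negligible.

\end{document}
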